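# Slow convergence and geodesic spirals of a three-term conjugate gradient algorithm with modified gradient-differences under inexact line searches

Claude

*Autonomous unpublished manuscript*

**Abstract:** The three-term conjugate gradient algorithm of Guo and Wan subtracts the step from the gradient-difference, and so carries a hidden unit of curvature. This article studies its iterates when the curvature is far below that unit. Let $f=\varepsilon\max\{q-a,0\}^m$, where $q$ is smooth and uniformly convex with minimum zero, $\varepsilon$ is small, and either $a=0$, $m\ge1$ or $a>0$, $m>2$. Suppose that the first search line misses the solution set, and that the steps satisfy the strong Wolfe conditions with relative slope error bounded away from zero. We prove that every such run is trapped in directions almost tangent to the level surfaces. It needs order $1/\varepsilon$ iterations per digit even at condition number two, and it is sublinear when $m>1$. Upper bounds valid for all Wolfe steps match these rates. If $a>0$, $m\ge3$ and the steps stop short of the line minimum, the iterates do not converge: their cluster set is a union of complete geodesics of the boundary of the solution set. This happens from an open set of initial points, with a step-doubling line search, for a convex cubic penalty function and for a polynomial in two variables. The trapping and nonconvergence theorems also cover the Dai–Liao method with a constant positive parameter and the unscaled memoryless BFGS method. Rescaling one term of the Guo–Wan direction restores linear convergence on the above convex functions.

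**Keywords:** conjugate gradient method; Wolfe line search; scaling; convergence rate; nonconvergence of iterates; geodesics

**Mathematics Subject Classification:** 90C25, 90C30, 65K05

## 1. Introduction

Conjugate gradient (CG) methods are widely used for the problem

$$\min f(x),\quad x\in R^n. \tag{1.1}$$

Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The iterates are

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0, \tag{1.2}$$

and the step size usually obeys the Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\rho\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\qquad 0<\rho<\sigma<1. \tag{1.3}$$

Several search directions contain a term that corrects for an inexact line search. Perry [2], with $t=1$, and Dai and Liao [3], with a constant $t>0$, used

$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^T(y_k-ts_k)}{s_k^Ty_k}s_k. \tag{1.4}$$

The unscaled memoryless BFGS method [4] and two methods of Andrei [5, 6] are the cases $(i,j)=(1,1),(1,-1),(2,-1)$ of

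$$d_{k+1}=-g_{k+1}+\left(\frac{g_{k+1}^Ty_k}{s_k^Ty_k}-\Big(1+i\frac{\|y_k\|^2}{s_k^Ty_k}\Big)\frac{g_{k+1}^Ts_k}{s_k^Ty_k}\right)s_k+j\frac{g_{k+1}^Ts_k}{s_k^Ty_k}y_k. \tag{1.5}$$

More recently, Guo and Wan [1] used the modified gradient-difference $\bar y_k=y_k-(g_{k+1}^Ty_k)g_{k+1}/\|g_{k+1}\|^2$ of [7] to define the algorithm NTTCG:

$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^T(y_k-s_k)}{w_k}s_k-\frac{g_{k+1}^Ts_k}{w_k}y_k,\qquad w_k=\max\{|s_k^T\bar y_k|,\,s_k^Ty_k\}. \tag{1.6}$$

They proved sufficient descent, and linear convergence on uniformly convex functions. Degenerate minimizers are not covered by their analysis (see Remark 1).

Multiplying $f$ by a constant changes $y_k$ but not $s_k$, so the difference $y_k-s_k$ in (1.6) singles out the curvature $1$. This suggests a question: *where do the iterates go when the curvature is much smaller than $1$?* The situation arises near every minimizer at which the Hessian vanishes.

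Sensitivity to scaling under inexact line searches is a classical observation for quasi-Newton updates [4, 8], and it is avoided by the variable choices of $t$ in [9, 10]. Asl and Overton [11] compared scaled and unscaled memoryless BFGS on a nonsmooth function. With exact steps, (1.4)–(1.6) all reduce to the Polak–Ribière–Polyak method, whose worst-case bounds [12] depend only on the condition number. We know of no earlier description of the dynamics that the unscaled term produces on smooth convex functions.

As to the iterates themselves, Absil, Mahony and Andrews [13] proved that bounded Wolfe sequences converge on analytic functions if the directions satisfy an angle condition. Nonconvergent sequences were built by Powell [14] for CG and by Dai [15] for BFGS, both on nonconvex functions. Convex examples were given by Bolte and Pauwels [16] for steepest descent with exact steps, and by Liu et al. [17] for DFP, whose iterates accumulate on a circle. In those works the objective is constructed to fit a prescribed trajectory.

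In this article the objectives are ordinary ones, namely powers and exterior penalties of uniformly convex functions. When the objective is scaled small, the first search line misses the solution set, and the line search stays a fixed relative distance from exactness, we show that every run is trapped near the level surfaces (Theorem 2). Its rate then attains, up to constants, a general upper bound (Theorem 1). For penalties of order at least three and steps that stop short, the iterates follow geodesics forever (Theorem 3). A scale-free version of (1.6) has neither defect on these functions (Theorem 4).

Section 2 rewrites the algorithm in terms of slopes. Section 3 contains the convergence analysis. Section 4 gives an explicit line search and examples, and Section 5 concludes.

## 2. Reformulation of the algorithm

In this section, we attach a weight to the term $s_k$ in (1.6) and derive two basic properties. Throughout, $f$ is convex and twice continuously differentiable unless stated otherwise.

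**Algorithm 1.**

***Step 0.*** *Choose $x_0$ and $0<\rho<\sigma<1$. Set $d_0=-g_0$ and $k:=0$. Stop if $g_0=0$.*

***Step 1.*** *Find $\alpha_k$ satisfying (1.3) and compute $x_{k+1}$. Stop if $g_{k+1}=0$.*

***Step 2.*** *Choose $t_k\ge0$ and set*

$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^T(y_k-t_ks_k)}{w_k}s_k-\frac{g_{k+1}^Ts_k}{w_k}y_k. \tag{2.1}$$

***Step 3.*** *Increase $k$ by one and go to Step 1.*

NTTCG is the case $t_k\equiv1$. We consider runs that do not stop. Put

$$\ell_k=\|s_k\|,\quad u_k=\frac{d_k}{\|d_k\|},\quad \gamma_k=-g_k^Tu_k,\quad r_k=\frac{g_{k+1}^Tu_k}{\gamma_k},\quad \tau_k=\frac{r_k}{1+r_k},\quad \Delta_k=f(x_k)-f(x_{k+1}).$$

The number $r_k$ is the relative slope error. It is zero for an exact step and negative for a step that stops short. Conditions (1.3) read $\Delta_k\ge\rho\gamma_k\ell_k$ and $r_k\ge-\sigma$, and they give

$$y_k^Tu_k=(1+r_k)\gamma_k>0,\qquad g_{k+1}^Ts_k=\tau_ks_k^Ty_k,\qquad |\tau_k|\le\frac1{1-\sigma}. \tag{2.2}$$

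**Proposition 1.** *Let $\lambda_k=s_k^Ty_k/w_k$. Then $1\le1/\lambda_k\le1+|\tau_k|\|y_k\|/\|g_{k+1}\|$, and*

$$d_{k+1}=-g_{k+1}-t_k\lambda_k\tau_ks_k+\lambda_k\frac{g_{k+1}^Ty_k}{s_k^Ty_k}s_k-\lambda_k\tau_ky_k, \tag{2.3}$$

$$-g_{k+1}^Td_{k+1}=\|g_{k+1}\|^2+t_k\lambda_k\tau_k^2s_k^Ty_k. \tag{2.4}$$

*Proof.* By (2.2), $s_k^T\bar y_k=s_k^Ty_k(1-\tau_kg_{k+1}^Ty_k/\|g_{k+1}\|^2)$, which gives the bounds on $\lambda_k$. Substituting (2.2) into (2.1) gives (2.3). In the inner product of (2.3) with $g_{k+1}$, the last two terms cancel. □

Our upper bounds come from a telescoping product, a device familiar from Powell's analysis of BFGS [18].

**Proposition 2.** *Let $L_k$ bound $\|\nabla^2f\|$ on the segment $[x_k,x_{k+1}]$, and set*

$$\pi_k=\frac{6(L_k+t_k)\Delta_k}{\rho(1-\sigma)\|g_{k+1}\|^2}.$$

*Then every run of Algorithm 1 satisfies*

$$\prod_{k<N}(1+\pi_k)\ge2^N\frac{\|g_0\|}{\|g_N\|}. \tag{2.5}$$

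*Proof.* Drop the index $k$, and put $G=\|g_{k+1}\|$ and $\zeta=\gamma\ell/G^2$. Since $y=\bar Hs$ with $0\preceq\bar H\preceq LI$, we have $\|y\|^2\le Ls^Ty=L(1+r)\zeta G^2$. Also $\gamma\le\|y\|/(1+r)$ by (2.2). By (2.4), $\gamma_{k+1}\ge G^2/\|d_{k+1}\|$. Hence (2.3) yields

$$\frac{\gamma_k}{\gamma_{k+1}}\le\frac\gamma G+|\tau|t\zeta+\frac{\|y\|}{(1+r)G}+\frac{|\tau|\|y\|\gamma}{G^2}\le2\sqrt{\frac{L\zeta}{1+r}}+|\tau|(L+t)\zeta.$$

With $Z=(L+t)\zeta/(1-\sigma)$, the right side is at most $2\sqrt Z+Z\le\frac12(1+6Z)$. The first Wolfe condition gives $6Z\le\pi_k$. Multiply over $k<N$, and use $\gamma_0=\|g_0\|$ and $\gamma_N\le\|g_N\|$. □

Our lower bounds use only the following structure of the directions.

**Assumption 1.** *There is a constant $C_0$ such that, after every Wolfe step,*

$$d_{k+1}=-g_{k+1}-\lambda_k\tau_ks_k+\frac{A_k}{s_k^Ty_k}s_k+B_ky_k, \tag{2.6}$$

*where*

$$1\le\frac1{\lambda_k}\le1+C_0\frac{\|y_k\|}{\|g_{k+1}\|},\qquad |A_k|\le C_0\|y_k\|(\|g_{k+1}\|+\|y_k\|),\qquad |B_k|\le C_0.$$

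NTTCG satisfies Assumption 1 by Proposition 1. So do (1.5) and (1.4) with $t=1$, where $\lambda_k=1$. The value $C_0=2/(1-\sigma)$ serves in all these cases. Any other constant $t>0$ in (1.4) reduces to $t=1$ on replacing $f$ by $f/t$.

**Remark 1.** *Beyond uniform convexity, [1, Theorem 3] assumes that $s_k^Ty_k$ is bounded below by a positive constant. No infinite run meets its hypotheses. Indeed, they imply $\sum\|g_k\|^2<\infty$ by (3.15) and (3.23) of [1]. Hence $y_k\to0$, and $s_k^Ty_k\to0$ because the steps are bounded.*

## 3. Convergence analysis

In this section, we first bound the error of NTTCG for all Wolfe steps. We then prove the trapping theorem, describe the trapped iterates, and remove the trap.

### *3.1. Rates for arbitrary Wolfe steps*

**Theorem 1.** *Let the level set $\{x:f(x)\le f(x_0)\}$ be bounded, and let $E_k=f(x_k)-\min f$ along a run of NTTCG.*

*(a) If $\bar\mu I\preceq\nabla^2f\preceq LI$ with $\bar\mu>0$, then*

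$$E_N\le\big(2^{-N}\sqrt{L/\bar\mu}\,\big)^{\vartheta}E_0,\qquad\vartheta=\frac{\rho(1-\sigma)\bar\mu}{3(L+1)}.$$

*(b) If $\|\nabla f\|\ge c(f-\min f)^\theta$ on the level set, where $c>0$ and $\frac12<\theta\le1$, then $E_N=O(N^{-1/(2\theta-1)})$.*

*Proof.* (a) We have $2\bar\mu E_k\le\|g_k\|^2\le2LE_k$. By Bernoulli's inequality,

$$1+\pi_k\le1+\vartheta^{-1}(E_k/E_{k+1}-1)\le(E_k/E_{k+1})^{1/\vartheta}.$$

Insert this into (2.5) and use $\|g_N\|\le\sqrt{L/\bar\mu}\,\|g_0\|$.

(b) Now $\pi_k\le C\Delta_kE_{k+1}^{-2\theta}$. We claim that, for a constant $C'$,

$$\log(1+\pi_k)\le C'\big(E_{k+1}^{1-2\theta}-E_k^{1-2\theta}\big).$$

If $E_{k+1}\ge E_k/2$, this follows from $\log(1+\pi_k)\le\pi_k$ and the mean value theorem. Otherwise the difference in parentheses is at least $(1-2^{1-2\theta})E_{k+1}^{1-2\theta}$. The claim then follows because $E^{2\theta-1}\log(1+CE_0E^{-2\theta})$ is bounded for $0<E\le E_0$. Summing and using (2.5), we get $C'E_N^{1-2\theta}\ge N\log2-O(1)$. □

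Part (a) gives order $(L+1)/\bar\mu$ iterations per digit. The proof of [1, Theorem 2] gives order $L(L+1)^2/\bar\mu^3$. We show next that the "$+1$" cannot be removed.

### *3.2. Trapping under inexact line searches*

**Assumption 2.** *The objective is $f=\varepsilon(q-a)_+^m$, where $\varepsilon>0$ and $z_+=\max\{z,0\}$. The function $q$ is twice continuously differentiable, $0\prec\mu I\preceq\nabla^2q\preceq MI$, and $\min q=0$. Either $a=0$ and $m\ge1$, or $a>0$ and $m>2$.*

Such an $f$ is convex and twice continuously differentiable, with solution set $K=\{x:q(x)\le a\}$.

**Assumption 3.** *The initial point belongs to a compact set $X_0$, and for each $x\in X_0$ the line $x+R\,\nabla q(x)$ misses $K$.*

The points with this property form an open set. If $q$ is a quadratic form and $a=0$, they are all the nonzero vectors that are not eigenvectors.

**Assumption 4.** *The steps satisfy (1.3) and $\delta\le|r_k|\le\sigma$ for a constant $\delta>0$.*

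Such steps exist along every descent direction: the least Wolfe step has $r_k=-\sigma$. In Subsections 3.2 and 3.3, the constants $c,C>0$ and those implied by $O(\cdot)$ and $\asymp$ (two-sided bounds) depend only on $q,a,m,\rho,\sigma,\delta,C_0$ and $X_0$. They do not depend on $\varepsilon$, on $k$, or on the choice of steps.

For $x_k\notin K$, define

$$q_k=q(x_k),\quad h_k=q_k-a,\quad \omega_k=\varepsilon mh_k^{m-1},\quad \chi_k=\frac{\gamma_k}{\omega_k},\quad v_k=\frac{\chi_k}{\sqrt{h_k}},\quad \eta_k^2=\frac{\omega_kq_k}{h_k}.$$

Thus $g_k=\omega_k\nabla q(x_k)$ and $\chi_k=-\nabla q(x_k)^Tu_k$. The quantity $v_k$ is a normalized slope, and $\eta_k^2$ measures the size of the Hessian. Since $2\mu q\le\|\nabla q\|^2\le2Mq$,

$$\|g_k\|^2\asymp\omega_k^2q_k=\omega_kh_k\eta_k^2,\qquad\omega_k\le\eta_k^2. \tag{3.1}$$

Moreover, $\eta_k^2=\varepsilon mh_k^{m-2}(h_k+a)$ is a nondecreasing function of $h_k$. So $\eta_k$ is nonincreasing along a run.

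**Lemma 1.** *Let Assumptions 1, 2 and 4 hold. There is a constant $\xi^*>0$ with the following property. Suppose that $h_k>0$, $\gamma_k>0$ and $\xi_k:=v_k+\eta_k^2/v_k\le\xi^*$. Then the $k$th search line misses $K$, $d_{k+1}$ is a descent direction, and*

$$\ell_k\asymp v_k\sqrt{h_k},\qquad h_k-h_{k+1}\asymp v_k^2h_k,\qquad h_{k+1}\ge h_k/2, \tag{3.2}$$

$$d_{k+1}=-\tau_k\ell_k\big(1+O(\xi_k)\big)u_k-g_{k+1}+O(v_k\|g_k\|). \tag{3.3}$$

*Furthermore, $z_k=v_k/\eta_k$ satisfies*

$$z_{k+1}=\big(1+O(\xi_k)\big)\Big(|r_k|z_k+\frac{\beta_k}{|r_k|z_k}\Big)\quad\text{for some }\beta_k\in[2\mu^2,2M^2]. \tag{3.4}$$

*Proof.* Drop the index $k$ and mark the index $k+1$ by a plus sign. Let $\psi(S)=q(x+Su)-a$. Then $\psi(0)=h$, $\psi'(0)=-\chi$ and $\mu\le\psi''\le M$. Hence

$$\min\psi\ge h\big(1-v^2/(2\mu)\big)\ge h/2$$

if $\xi^*$ is small. So the line misses $K$, and $h^+,q^+,\omega^+,\eta^+$ differ from $h,q,\omega,\eta$ by factors $1+O(v^2)$.

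By the definition of $r$, $\omega^+\psi'(\ell)=r\omega\chi$. As $1+r\ge1-\sigma$, this gives $\psi'(\ell)-\psi'(0)=(1+r)\chi(1+O(v^2))$. Therefore

$$\ell=\frac{(1+r)\chi}{\kappa}\big(1+O(v^2)\big)\quad\text{for some }\kappa\in[\mu,M]. \tag{3.5}$$

The first Wolfe condition and the convexity of $h\mapsto h^m$ give $\rho\omega\chi\ell\le\Delta\le\omega(h-h^+)$. Together with the bound on $\min\psi$, this proves (3.2).

Next, $\chi\le v\sqrt q=O(v\|\nabla q(x)\|)$, so $\|\nabla q(x^+)-\nabla q(x)\|\le M\ell=O(v\|\nabla q(x)\|)$. Consequently,

$$\|y\|=O(v\|g\|),\qquad\|g^+\|=(1+O(v))\|g\|,\qquad\lambda=1+O(v),\qquad A=O(v\|g\|^2).$$

Also $s^Ty=(1+r)\omega\chi\ell\asymp\omega hv^2$. By (3.1),

$$\frac{A}{s^Ty}=O\Big(\frac{\eta^2}v\Big),\qquad\frac{\|g\|}{\ell}\asymp\frac{\sqrt\omega\,\eta}{v}\le\frac{\eta^2}v.$$

Since $|\tau|\ge\delta/2$, formula (2.6) gives (3.3), and also $\|d^+\|=|\tau|\ell(1+O(\xi))$.

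Taking the inner product of (2.6) with $g^+$, we obtain

$$-(g^+)^Td^+=\|g^+\|^2+\lambda\tau^2s^Ty-\tau A-B(g^+)^Ty=\big(\|g\|^2+\tau^2s^Ty\big)(1+O(v))>0.$$

Divide by $\|d^+\|$, and use $|\tau|(1+r)=|r|$ and (3.5):

$$\gamma^+=(1+O(\xi))\Big(|r|\gamma+\frac{\kappa\|g\|^2}{|r|\chi}\Big).$$

Dividing by $\omega^+\sqrt{h^+}\,\eta^+$ gives (3.4) with $\beta=\kappa\|\nabla q(x)\|^2/q(x)$. □

**Remark 2.** *The first term in (3.4) shrinks the slope, because the algorithm searches almost the same line again. The second term restores the slope, because the gradient turns the line slightly. The two balance at $v_k\asymp\eta_k$, and this balance is the trap.*

**Theorem 2.** *Let Assumptions 1–4 hold. There is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, every run has the following properties. All directions are descent directions, and no search line meets $K$. There is an index $k_0=O(\log(1/\varepsilon))$ with $h_{k_0}\asymp1$ such that, for all $k\ge k_0$,*

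$$v_k\asymp\eta_k,\qquad \ell_k^2\asymp h_k-h_{k+1}\asymp\omega_kq_k,\qquad\frac{-g_k^Td_k}{\|g_k\|\|d_k\|}\asymp\sqrt{\omega_k},\qquad f(x_k)-f(x_{k+1})\asymp\|g_k\|^2. \tag{3.6}$$

*Proof.* Put $\sigma_1=(1+\sigma)/2$. By (3.4) and the arithmetic-geometric mean inequality, we may decrease $\xi^*$ so that, whenever Lemma 1 applies,

$$\mu\le z_{k+1}\le\sigma_1z_k+C_1/z_k \tag{3.7}$$

with a constant $C_1$.

*Entering the range of Lemma 1.* Let $F=f/\varepsilon$. All iterates lie in the compact convex set $\Omega=\{x:q(x)\le\max_{X_0}q\}$. By Assumption 3 and compactness, there is a constant $h_*>0$ such that $q-a\ge2h_*$ on the initial search line $\Lambda$. We claim that, for each fixed $k$ and all sufficiently small $\varepsilon$,

$$\operatorname{dist}(x_k,\Lambda)=O_k(\varepsilon),\quad u_k=\pm u_0+O_k(\varepsilon),\quad\frac{\gamma_k}\varepsilon=|r_0\cdots r_{k-1}|\,\|\nabla F(x_0)\|+O_k(\varepsilon). \tag{3.8}$$

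Here the subscript $k$ allows constants to depend on $k$.

The claim is clear for $k=0$. Assume it for $k$. The part of the $k$th search line in $\Omega$ lies within $O_k(\varepsilon)$ of $\Lambda$, so $q-a\ge h_*$ on this line. Hence $\|g_{k+1}\|\asymp\varepsilon$ and $\|y_k\|=O(\varepsilon)$, which give $\lambda_k\ge c$ and $A_k=O(\varepsilon^2)$.

Since $|r_i|\ge\delta$, (3.8) gives $\gamma_k\ge c_k\varepsilon$ with $c_k>0$. Then $(1+r_k)\gamma_k=y_k^Tu_k\le C\varepsilon\ell_k$ bounds $\ell_k$ below independently of $\varepsilon$. Thus (2.6) becomes $d_{k+1}=-\lambda_k\tau_ks_k+O_k(\varepsilon)$, with the leading term bounded away from zero. It follows that

$$u_{k+1}=-\operatorname{sign}(r_k)u_k+O_k(\varepsilon),\qquad\gamma_{k+1}/\varepsilon=|r_k|\gamma_k/\varepsilon+O_k(\varepsilon).$$

This proves (3.8) for $k+1$, and in particular $\gamma_{k+1}>0$.

As $v_k=\gamma_k/(\varepsilon mh_k^{m-1/2})$, we obtain

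$$c\delta^k-O_k(\varepsilon)\le v_k\le C\sigma^k+O_k(\varepsilon).$$

Fix $k_1$ with $C\sigma^{k_1}\le\xi^*/4$. For small $\varepsilon$ we then have $h_{k_1}\ge h_*$, $v_{k_1}\le\xi^*/2$ and $z_{k_1}\asymp\varepsilon^{-1/2}$.

*Staying in that range.* We show that $v_k\le\xi^*/2$ and $z_k\ge\mu$ for all $k\ge k_1$. This holds at $k_1$. Suppose that it holds at $k$. Since $\eta_k\le\eta_0=O(\sqrt\varepsilon)$, we have $\xi_k\le\xi^*/2+\eta_0/\mu\le\xi^*$ for small $\varepsilon$. So Lemma 1 applies, and (3.7) gives $z_{k+1}\ge\mu$ and

$$v_{k+1}\le\eta_kz_{k+1}\le\sigma_1\xi^*/2+C_1\eta_0/\mu\le\xi^*/2.$$

The required smallness of $\varepsilon$ does not depend on $k$.

*Reaching the balance.* By (3.7), $\mu\le z_k\le\sigma_1^{k-k_1}z_{k_1}+C$ for $k\ge k_1$. Hence $z_k\asymp1$ for

$$k\ge k_0:=k_1+\left\lceil\frac{\log(1/\varepsilon)}{2\log(1/\sigma_1)}\right\rceil.$$

Also $v_k\le\sigma_1^{k-k_1}v_{k_1}+C\sqrt\varepsilon$, so $\sum_{k_1\le k<k_0}v_k^2=O(1)$. By (3.2), $h_{k+1}\ge h_k\exp(-Cv_k^2)$, and therefore $h_{k_0}\asymp1$.

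For $k\ge k_0$ we have $\chi_k^2=v_k^2h_k\asymp\omega_kq_k$. Now (3.6) follows from (3.1), (3.2) and $\Delta_k\asymp\omega_k(h_k-h_{k+1})$. □

By (3.6), the line search gains no more, up to a constant, than a gradient step of unit size. This remains true however flat the function is.

**Corollary 1.** *In Theorem 2, put $\nu=m-1$ if $a=0$ and $\nu=m-2$ if $a>0$. Let $k=k_0+j$ with $j\ge0$.*

*(a) If $\nu=0$, then $ce^{-C\varepsilon j}\le f(x_k)/f(x_0)\le e^{-c\varepsilon j}$.*

*(b) If $\nu>0$, then*

$$f(x_k)\asymp f(x_0)(1+\varepsilon j)^{-m/\nu},\qquad\ell_k^2\asymp\varepsilon(1+\varepsilon j)^{-1-1/\nu}.$$

*In particular, $\sum\ell_k=\infty$ if and only if $\nu\ge1$.*

*Proof.* By (3.6), $\ell_k^2\asymp h_k-h_{k+1}\asymp\varepsilon h_k^{1+\nu}$. Recall that $h_{k+1}\ge h_k/2$ and $h_{k_0}\asymp1$. This gives (a). If $\nu>0$, it gives $h_{k+1}^{-\nu}-h_k^{-\nu}\asymp\varepsilon$, so $h_k\asymp(1+\varepsilon j)^{-1/\nu}$, and (b) follows. □

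**Remark 3.** *Take $f=\bar\mu q$, where $q$ is a quadratic form whose Hessian has eigenvalues $1$ and $2$. Theorem 1(a) and Corollary 1(a) then show that, for $n\ge2$, small $\bar\mu$ and $2\bar\mu\le L\le1$, the worst case of NTTCG is exactly of order $1/\bar\mu$ iterations per digit. For $\nu>0$, the hypothesis of Theorem 1(b) holds with $2\theta-1=\nu/m$. So its rate is attained for every $\theta\in(\frac12,1)$.*

### *3.3. Nonconvergence of the iterates*

A complete geodesic of $\partial K$ is a $C^2$ curve $Y:R\to\partial K$ with unit speed whose acceleration is normal to $\partial K$.

**Theorem 3.** *In Theorem 2, suppose that $a>0$, $m\ge3$, and $r_k<0$ for all $k$. Then $f(x_k)\to0$, $g_k\to0$ and $s_k\to0$, but $\{x_k\}$ does not converge. Its cluster set is a nonempty union of complete geodesics of $\partial K$. If $n=2$, it is the whole curve $\partial K$.*

*Proof.* By Corollary 1, $h_k\to0$, $\ell_k\to0$ and $\sum\ell_k=\infty$. This gives the three limits, and all cluster points of the bounded sequence $\{x_k\}$ lie on $\partial K$. Since $q_k\asymp1$, Theorem 2 and (3.2) give, for $k\ge k_0$,

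$$\|g_k\|\asymp\omega_k\asymp\ell_k^2,\qquad\ell_k=O(v_k),\qquad\xi_k\asymp v_k\asymp\eta_k\to0.$$

Because $\tau_k<0$, for large $k$ we can write (3.3) as $d_{k+1}=b_k(u_k-p_k)$, where

$$0<b_k\asymp\ell_k,\qquad p_k=g_{k+1}/b_k+O(v_k\ell_k)=O(\ell_k).$$

Moreover, $u_k^Tg_{k+1}=r_k\gamma_k=O(v_k\|g_k\|)$. Hence $\|u_k-p_k\|=1+O(v_k\ell_k)$, and

$$u_{k+1}-u_k=-g_{k+1}/b_k+O(v_k\ell_k),\qquad\|g_{k+1}\|/b_k=O(\ell_k). \tag{3.9}$$

Let $\bar x=\lim x_{k_j}$ be a cluster point. Parametrize the polygon through the iterates by arc length, and shift the parameter to obtain $Y_j$ with $Y_j(0)=x_{k_j}$. As the polygon has infinite length, $Y_j$ is defined on any given bounded interval for large $j$. On such an interval, (3.9) gives for the right derivatives

$$\|Y_j'(S')-Y_j'(S)\|\le C|S'-S|+o(1)\qquad(j\to\infty).$$

By the Arzelà–Ascoli argument, along a subsequence $Y_j$ and $Y_j'$ converge locally uniformly to $Y$ and $Y'$. Here $Y(0)=\bar x$, $\|Y'\|=1$, and $Y'$ is Lipschitz continuous. Since $\ell_k\to0$, each $Y(S)$ is a cluster point, so $Y$ lies on $\partial K$.

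Fix $S$, and let $P$ be the orthogonal projection onto the tangent space of $\partial K$ at $Y(S)$. A vertex $x_{k+1}$ of $Y_j$ with parameter between $S$ and $S'$ satisfies

$$\|P\nabla q(x_{k+1})\|\le M|S'-S|+o(1),\qquad\|\nabla q(x_{k+1})\|\ge\sqrt{2\mu a}.$$

Apply $P$ to (3.9), sum over these vertices, and let $j\to\infty$. We get

$$\|P(Y'(S')-Y'(S))\|\le C|S'-S|^2.$$

Thus $Y''$ is normal to $\partial K$ wherever it exists. Differentiating $\nabla q(Y)^TY'=0$ now shows that, almost everywhere,

$$Y''=-\frac{(Y')^T\nabla^2q(Y)\,Y'}{\|\nabla q(Y)\|^2}\,\nabla q(Y).$$

The right side is continuous, so $Y$ is $C^2$ and is a complete geodesic. It is not constant, so $\{x_k\}$ does not converge. If $n=2$, it covers the closed curve $\partial K$. □

**Remark 4.** *Geodesics also appear for all the other pairs $(a,m)$, including uniformly convex $f$. Suppose that $r_k<0$ and let $\varepsilon\to0$. On an arc of bounded length starting at $x_{k_0}$, (3.6) gives $h_k\asymp1$ and $\ell_k\asymp v_k\asymp\sqrt\varepsilon$, and $q$ changes by $O(\sqrt\varepsilon)$. So (3.9) holds, and the same proof shows that every limit of such arcs is a geodesic arc of a level surface of $q$.*

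### *3.4. A scale-free modification*

The next result shows that the constant weight $t_k\equiv1$ causes the trap. It applies, for example, to $t_k=0$ and to $t_k=s_k^Ty_k/\|s_k\|^2$.

**Theorem 4.** *Let Assumption 2 hold, and let $0\le t_k\le\|y_k\|^2/s_k^Ty_k$ in Algorithm 1. There are $C>0$ and $b\in(0,1)$, depending only on $\mu,M,m,\rho,\sigma$, such that*

$$f(x_N)\le Cb^Nf(x_0)$$

*for every $\varepsilon>0$, every initial point and all Wolfe steps. Moreover, $\sum\ell_k<\infty$, so the iterates converge.*

*Proof.* Outside $K$,

$$\nabla^2f=\varepsilon m(q-a)^{m-1}\Big(\nabla^2q+(m-1)\frac{\nabla q\nabla q^T}{q-a}\Big).$$

So we may take $L_k=(2m-1)M\eta_k^2$ in Proposition 2, and then $t_k\le L_k$. Put $R_k=f(x_k)/f(x_{k+1})$. We have

$$\|g_{k+1}\|^2\ge2\mu mf(x_{k+1})\eta_{k+1}^2,\qquad\eta_k^2/\eta_{k+1}^2\le\omega_k/\omega_{k+1}\le R_k.$$

Hence $\pi_k\le C_2R_k(R_k-1)\le C_2(R_k^2-1)$ for a constant $C_2\ge1$, and so $1+\pi_k\le R_k^{2C_2}$. Since $\|g_N\|\le\sqrt{M/\mu}\,\|g_0\|$, inequality (2.5) gives

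$$f(x_N)\le\big(2^{-N}\sqrt{M/\mu}\,\big)^{1/(2C_2)}f(x_0).$$

Finally, $q_{k+1}<q_k$ implies $\ell_k\le2\chi_k/\mu$. The first Wolfe condition gives $\rho\omega_k\chi_k\ell_k\le f(x_k)=\omega_kh_k/m$. Therefore $\ell_k^2\le2h_k/(m\rho\mu)$, and this bound decays geometrically. □

For exact steps $\tau_k=0$, so $t_k$ has no effect. Theorem 4 therefore applies to NTTCG with exact steps that satisfy (1.3). In particular, the condition $\delta>0$ cannot be dropped from Theorem 2.

## 4. Examples

In this section, we show that a simple line search enforces Assumption 4 without being designed to do so. We then apply the theorems to explicit functions.

Fix $0<\bar\alpha<1$ and $1<b<1/(1-\sigma)$. The *expansion search* takes the first of $\bar\alpha,\bar\alpha b,\bar\alpha b^2,\dots$ that satisfies the second condition in (1.3). Put

$$\delta=\min\{(1-\bar\alpha)/2,\ 1-b(1-\sigma)\}.$$

**Proposition 3.** *Let Assumption 2 hold with $q$ quadratic, and let $\rho\le\delta$. Let $L$ bound $\|\nabla^2f\|$ on the initial level set, and suppose that $\bar\alpha(1+\sqrt L)^4\le1-\delta$, as is true for small $\varepsilon$. Then every step of NTTCG with the expansion search satisfies (1.3) and $-\sigma\le r_k\le-\delta$.*

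*Proof.* Let $\phi(\alpha)=f(x_k+\alpha d_k)$, and let $\alpha^*$ be its least minimizer. On $[0,\alpha^*)$ we have $\phi=\varepsilon(h^*+W)^m$. Here $h^*$ is the minimum of $q-a$ on the line, and $W\ge0$ is a decreasing quadratic function of $\alpha$ with $(W')^2=2WW''$. Thus

$$\phi''=\varepsilon mW''(h^*+W)^{m-2}\big(h^*+(2m-1)W\big).$$

The derivative of this expression in $W$ has the sign of $(m-1)(3h^*+(2m-1)W)$. This is nonnegative, because either $h^*\ge0$, or $m>2$ and $W>-h^*$. So $\phi''$ is nonincreasing on $[0,\alpha^*]$.

Let $D_k=-g_k^Td_k$ and $R(\alpha)=(\phi'(\alpha)-\phi'(0))/D_k$. Then $R$ is increasing and concave on $[0,\alpha^*]$, with $R(0)=0$, $R(\alpha^*)=1$ and $R(\alpha_k)=1+r_k$. We prove by induction that

$$d_k^T\nabla^2f(x_k)d_k\le(1+\sqrt L)^4D_k. \tag{4.1}$$

This is clear for $k=0$. Assume it for $k$, so that $R'(0)\le(1+\sqrt L)^4$.

If $\alpha_k=\bar\alpha$, concavity gives $R\le\bar\alpha R'(0)\le1-\delta$ on $[0,\min\{\alpha_k,\alpha^*\}]$. If $\alpha_k>\bar\alpha$, then $R(\alpha_k/b)<1-\sigma$, and concavity gives $R\le b(1-\sigma)\le1-\delta$ on that interval. In both cases $\alpha_k<\alpha^*$ and $r_k\le-\delta$. Since $\phi'\le-\delta D_k$ on $[0,\alpha_k]$, the first Wolfe condition holds.

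Let $H=\nabla^2f(x_{k+1})$. The monotonicity of $\phi''$ gives $s_k^THs_k\le s_k^Ty_k$, and we also have $\|y_k\|^2\le Ls_k^Ty_k$. By (2.4), the four terms of (2.3) have $H$-seminorms at most $\sqrt L$, $1$, $\sqrt L$ and $L$ times $\sqrt{D_{k+1}}$, respectively. Adding them proves (4.1) for $k+1$. □

For instance, one may take $\rho=10^{-4}$, $\sigma=0.9$, $\bar\alpha=\frac12$ and $b=2$. Below, $n=2$ and $q(x)=x^TQx$ with $Q=\operatorname{diag}(1,2)$. The conclusions hold for NTTCG with this step-doubling search. They also hold for any of the directions (1.4)–(1.6) with any Wolfe steps satisfying $-\sigma\le r_k\le-\delta$.

**Example 1.** *Let $x_0$ lie off the coordinate axes, and let $\varepsilon$ be small.* For $f=\varepsilon q$, the condition number is $2$, yet each further digit costs order $1/\varepsilon$ iterations. For $f=\varepsilon q^2$, the error is of order $k^{-2}$ and the path has infinite length. After a dilation, the latter run is the run on $q^2$ from $\sqrt\varepsilon\,x_0$. So for this quartic, a starting point near the minimizer replaces the small factor.

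**Example 2.** *Let $a=1$, and let $X_0$ be a small closed disc centred at $(3,3)$.* On the first search line from the centre, $q=27-30S+9S^2\ge2$, so Assumption 3 holds. Fix a sufficiently small $\varepsilon$. For the convex penalty function $f=\varepsilon(q-1)_+^3$ and every $x_0\in X_0$, every point of the ellipse $q=1$ is a cluster point of the iterates.

The same is true for the polynomial

$$f(x)=\varepsilon\,(x^TQx-1)^4.$$

Indeed, it agrees with $\varepsilon(q-1)_+^4$ outside the ellipse. By Theorem 2 and induction, every search line stays outside the ellipse, so the two functions give the same runs. Thus sufficient descent cannot replace the angle condition in the theorem of [13], even for a polynomial in two variables and an open set of initial points.

Table 1 collects the orders given by Corollary 1 and Theorem 3 for fixed small $\varepsilon$.

**Table 1.** Proved behaviour of the trapped runs.

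| Objective | $f(x_k)$ | Path length | Cluster set |
|---|---|---|---|
| $\varepsilon q$ | $\exp(-\Theta(\varepsilon k))$ | finite | the origin |
| $\varepsilon q^2$ | $\Theta(k^{-2})$ | infinite | the origin |
| $\varepsilon(q-1)_+^3$ | $\Theta(k^{-3})$ | infinite | the ellipse $q=1$ |
| $\varepsilon(q-1)^4$ | $\Theta(k^{-2})$ | infinite | the ellipse $q=1$ |

## 5. Conclusions

In this paper, we have shown that the term $y_k-s_k$ can govern the dynamics of NTTCG at small curvature. Under Assumptions 2–4, the algorithm is as slow as a gradient method with a fixed step size. For penalties of order at least three and steps that stop short, its iterates follow geodesics without converging. The same conclusions hold for the directions (1.4) and (1.5). A scale-free weight in (2.1) restores linear convergence and finite length on the functions of Assumption 2.

The lower bounds require a slope error bounded away from zero and a first search line that misses the solution set. We have not treated interpolation searches that become asymptotically exact, or the expansion search with trial step $\bar\alpha=1$. In future work, it would be useful to find how fast the slope error must decrease for the iterates to escape the trap.
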